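# The Logarithm in Fano's Inequality: Asymptotically Optimal Bounds for Naive Bayes Selection Criteria with Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Fano's and Hellman's inequalities confine Shannon's conditional entropy between multiples of $\varepsilon$ and $\varepsilon\log(1/\varepsilon)$, where $\varepsilon$ is the Bayes error rate. Other entropies close this gap, but Shannon's has a property on which guarantees for greedy feature selection rest: it has diminishing returns on features that are independent given the class. We determine how narrow the gap can be, as $\varepsilon\to0$, for a criterion with this property.

Fix a class prior and a finite cost matrix in which every class has a cost-free decision. Let $d$ be its Helly number, the largest size of a minimal set of classes with no common cost-free decision. We construct a conditional entropy with diminishing returns that lies between the minimum risk $\varepsilon$ and $O(\varepsilon\log^{d-1}(1/\varepsilon))$. We prove that *a universal bound of order $o(\varepsilon\log^{d-1}(1/\varepsilon))$ is impossible*, even for arbitrary set functions tailored to the available features. For class-weighted top-$k$ error the best leading constant is exactly $1/(k+1)!$. For balanced error rate, two-class cost-sensitive risk and two-class F-score loss it is $1/2$. For the two-class error rate, our entropy has the best Fano bound at every error level among entropies with diminishing returns that dominate the error rate.

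**Keywords:** Fano's inequality, conditional entropy, cost-sensitive risk, top-$k$ error, submodularity, lower/upper bound

## 1. Introduction

The inequalities of Fano (1961) and of Hellman and Raviv (1970) tie the Bayes error rate $\varepsilon$ of a classification task to its conditional entropy. For two classes, if $H$ denotes half the Shannon conditional entropy in bits, they give

$$\varepsilon\;\le\;H\;\le\;\Big(\frac1{2\log 2}+o(1)\Big)\,\varepsilon\log\frac1\varepsilon\qquad(\varepsilon\to0).\tag{1}$$

Logarithms are natural throughout. These bounds support the Infomax principle, which selects the features that leave the least conditional entropy.

Many extensions are known. Ben-Bassat (1978) treated a family of entropies, Feder and Merhav (1994) gave the tight multi-class Shannon bounds, and Sakai (2020) covered list decoding. Zhao, Edakunni, Pocock and Brown (2013) allowed an arbitrary concave entropy. For two classes they derived tight bounds relating it to cost-sensitive risk and balanced error rate and, for symmetric entropies, to F-score. They then used the bounds to design a cost-sensitive entropy for feature selection, and left the multi-class problem open.

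Once the entropy can be designed, one may ask how far the bounds can be improved. With concavity as the only constraint the answer is trivial, because the minimum risk is itself a concave entropy. But the risk is a poor guide to a forward search, since features that are useless separately may be useful together. Shannon's entropy has no such defect on conditionally independent features: the gain from a feature can only shrink as others are selected (Krause and Guestrin, 2005). This leads to our question: *how closely can a criterion with diminishing returns follow the minimum risk?*

Two classical constructions give partial answers.

- When no two classes share a cost-free decision, a multiple of Shannon's entropy gives the order $\varepsilon\log(1/\varepsilon)$. Otherwise it can be positive at zero risk, as happens for top-$k$ error with $k\ge2$.
- The Bhattacharyya coefficient (Kailath, 1967) and its multi-class versions are multiplicative over features, and so have diminishing returns. They give only a fractional power of $\varepsilon$.

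The closest further work is on submodular surrogates for the value of information. Golovin et al. (2010), Javdani et al. (2014) and Chen et al. (2015) built adaptive submodular objectives for tests whose outcomes are determined by the hypothesis. Our sum over incompatible sets of classes follows the hyperedge idea of Javdani et al. (2014). Chen et al. (2017) handled noisy tests and disjoint decision regions with an entropy-like auxiliary function. Chen and Waggoner (2016) studied the design of scoring rules under which signals are substitutes. To our knowledge, no earlier work determines the best Fano-type bound compatible with diminishing returns, even for the two-class error rate.

We show that the logarithm in (1) is forced by diminishing returns, although its constant can be improved. For a general cost matrix the unavoidable factor is a power of the logarithm, and the exponent depends only on the positions of the zeros in the matrix.

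### 1.1 Paper Outline

After the background in Section 2, we proceed in three steps.

1. We construct the *log-product entropy* and prove that it has diminishing returns (Section 3).
2. We bound it from both sides by functions of the minimum risk (Section 4).
3. We prove a matching lower bound for all criteria with diminishing returns (Section 5). Theorem 10 is the main result.

Section 6 treats the F-score. Section 7 proves non-asymptotic optimality among conditional entropies when there are $k+1$ classes and the loss is top-$k$ error. Section 8 gives the consequences for Infomax, and Section 9 concludes.

| Symbol | Meaning |
|---|---|
| $m$, $\pi$ | number of classes, class prior |
| $c(a,y)$ | cost of decision $a$ on class $y$ |
| $c_{\min}$, $c_{\max}$ | smallest positive cost, largest cost |
| $\mathcal T$, $d$ | family of critical sets, Helly number |
| $R(S)$ | minimum risk of the feature subset $S$ |
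| $u\circ u'$, $\min(u)$, $u_T$ | entrywise product, smallest entry, restriction to $T$ |
| $\kappa(\Phi)$ | leading constant of a bound $\Phi$ |

Table 1: Main notation.

## 2. Background

This section fixes the model and makes the question precise.

### 2.1 Cost-Sensitive Risk and the Helly Number

The class $\mathsf y\in\{1,\dots,m\}$ has a prior $\pi$ with positive entries. Features take finitely many values. A *task* is a joint distribution of a feature $\mathsf x$ and the class. We describe it by the vectors $u_x=(\Pr\{\mathsf x=x,\mathsf y=y\})_{y\le m}$.

There are finitely many decisions $a$, with costs $c(a,y)\ge0$. The minimum risk of a task is

$$R=\sum_x\rho(u_x),\qquad \rho(u):=\min_a\sum_y c(a,y)\,u_y .$$

Call a set of classes *compatible* if some decision has zero cost on all of them. We assume that every single class is compatible. This can be arranged by subtracting $\min_a c(a,y)$ from the costs of class $y$, which shifts the risk of all features equally. To exclude $R\equiv0$, we assume that the set of all classes is incompatible.

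A minimal incompatible set is called *critical*, and $\mathcal T$ is the family of critical sets. The *Helly number* of the cost matrix is $d:=\max_{T\in\mathcal T}|T|\ge2$.

**Example 1** In *weighted top-$k$ error*, with $1\le k<m$, a decision is a list of $k$ classes, and omitting the true class $y$ costs $w_y>0$. The critical sets are all the sets of size $k+1$, so $d=k+1$. The case $k=1$ includes the error rate ($w_y=1$), the balanced error rate ($w_y=1/(m\pi_y)$) and the two-class cost-sensitive risk of Zhao et al. (2013).

### 2.2 Conditional Entropy

Following DeGroot (1962) and Zhao et al. (2013), an *entropy* is a concave function $h$ on the probability simplex that vanishes at the vertices. We extend it to nonnegative vectors by $h(tu)=t\,h(u)$ for $t\ge0$. The conditional entropy of a task is then

$$H(\mathsf y|\mathsf x)=\sum_x h(u_x).$$

For a homogeneous function, concavity is equivalent to superadditivity, $h(u+u')\ge h(u)+h(u')$. The extended $h$ is therefore nonnegative and nondecreasing in each entry, and observing a further feature never increases $H$.

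### 2.3 Diminishing Returns and Attainable Bounds

A *pool* is a finite family of features $(\mathsf x_e)_{e\in V}$ that are independent given $\mathsf y$, that is, a naive Bayes model. For $S\subseteq V$, let $R(S)$ be the minimum risk of the task $(\mathsf x_S,\mathsf y)$. We write $S+e$ for $S\cup\{e\}$.

**Definition 1** *Let $0<\gamma\le1$. A function $J:2^V\to\mathbb R$ has $\gamma$-diminishing returns if*

$$J(S)-J(S+e)\;\ge\;\gamma\,[J(S')-J(S'+e)]\;\ge\;0\qquad\text{for all }S\subseteq S',\ e\notin S'.$$

*We omit $\gamma$ when it equals $1$. An entropy has diminishing returns if $S\mapsto H(\mathsf y|\mathsf x_S)$ does for every prior and every pool.*

For $\gamma=1$ the definition says that $J(\varnothing)-J$ is monotone and submodular. The relaxation to $\gamma<1$ is that of Lehmann et al. (2006).

**Definition 2** *Fix a prior and a loss $L(S)$, which is $R(S)$ except in Section 6. A nondecreasing function $\Phi:[0,\infty)\to[0,\infty)$ is $\gamma$-attainable if every pool with this prior admits a function $J$ with $\gamma$-diminishing returns such that*

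$$L(S)\le J(S)\le\Phi(L(S))\qquad\text{for all }S.$$

*Again we omit $\gamma=1$. The leading constant of $\Phi$ is*

$$\kappa(\Phi):=\limsup_{\varepsilon\to0}\frac{\Phi(\varepsilon)}{\varepsilon\log^{d-1}(1/\varepsilon)} .$$

The two inequalities play the roles of Hellman's and Fano's. The function $J$ need not be a conditional entropy, and it may depend on the pool in any way.

An attainable bound gives a guarantee for forward selection. Let $S_n$ be the set obtained by $n$ greedy steps on $J$, and let $S^*$ be any set of $s$ features. The standard analysis of Nemhauser et al. (1978) gives $J(S_n)\le J(S^*)+e^{-n/s}J(\varnothing)$, so that

$$L(S_n)\le\Phi(L(S^*))+e^{-n/s}J(\varnothing).$$

## 3. The Log-Product Entropy

In this section $d\ge2$ is any integer. Write $\log^+t=\max\{0,\log t\}$, with $\log^+0=0$. For $u\in[0,\infty)^d$ define

$$G_d(u):=\frac1{d!}\int_0^\infty\prod_{i=1}^d\log^+\frac{u_i}{t}\,dt .\tag{2}$$

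This function is symmetric, homogeneous and nondecreasing, and it vanishes when any entry does. If $\mu=\min(u)>0$, the substitution $t=\mu e^{-s}$ gives

$$G_d(u)=\frac{\mu}{d!}\int_0^\infty e^{-s}\prod_{i=1}^d\Big(s+\log\frac{u_i}{\mu}\Big)ds\;\ge\;\min(u).\tag{3}$$

In particular, for $0<t\le1$,

$$G_d(t,1,\dots,1)=t\,P_d\Big(\log\frac1t\Big),\qquad P_d(v):=\frac1{d!}\int_0^\infty s\,(s+v)^{d-1}e^{-s}\,ds.\tag{4}$$

The polynomial $P_d$ has leading term $v^{d-1}/d!$. For two classes,

$$G_2(u_1,u_2)=\min(u_1,u_2)\Big(1+\frac12\Big|\log\frac{u_1}{u_2}\Big|\Big).$$

Writing an entropy as a mixture of cost-sensitive risks is a standard device (Reid and Williamson, 2011). What is special about $G_d$ is that the mixing density is itself a risk.

**Lemma 3** *For $z\in\mathbb R^{d-1}$ put $e^{\pm z}=(e^{\pm z_1},\dots,e^{\pm z_{d-1}},1)$. For all $u,u'\in[0,\infty)^d$,*

$$d!\;G_d(u\circ u')=\int_{\mathbb R^{d-1}}\min(u\circ e^{z})\,\min(u'\circ e^{-z})\,dz .$$

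**Proof** Both sides vanish if an entry is zero, so assume that all entries are positive. The integrand is the area of the set of pairs $s,s'>0$ with $s<\min(u\circ e^z)$ and $s'<\min(u'\circ e^{-z})$. For fixed $s,s'$, these conditions say that $s<u_d$, that $s'<u'_d$, and that for each $i<d$ the number $z_i$ lies in an interval of length $\log^+(u_iu_i'/(ss'))$. By Tonelli's theorem the integral equals

$$\int_0^{u_d}\!\!\int_0^{u_d'}\prod_{i<d}\log^+\frac{u_iu_i'}{ss'}\;ds'\,ds .$$

Substitute $s'=t/s$. For fixed $t$, the integral of $ds/s$ over $t/u_d'<s<u_d$ is $\log^+(u_du_d'/t)$. This supplies the last factor in (2). ■

**Theorem 4 (diminishing returns)** *For any set $T$ of $d\ge2$ classes and any positive weights $w$, the function $u\mapsto G_d((w\circ u)_T)$ is an entropy with diminishing returns. So is every nonnegative combination of such functions.*

**Proof** Lemma 3 with $u'=(1,\dots,1)$ expresses $G_d$ as a mixture of concave functions. So $G_d$ is concave. It vanishes at the vertices because $d\ge2$.

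Take a subset $S$ of a pool and two distinct features $e,e'\notin S$. Let $p_x$ and $p'_{x'}$ be their likelihood vectors restricted to $T$, so that $\sum_xp_x=\sum_{x'}p'_{x'}=(1,\dots,1)$. Applying Lemma 3 to each term gives

$$
\begin{aligned}
&G_d(u)-\sum_xG_d(u\circ p_x)-\sum_{x'}G_d(u\circ p'_{x'})+\sum_{x,x'}G_d(u\circ p_x\circ p'_{x'})\\
&\quad=\frac1{d!}\int\Big[\min(u\circ e^z)-\sum_x\min(u\circ p_x\circ e^z)\Big]\Big[\min(e^{-z})-\sum_{x'}\min(p'_{x'}\circ e^{-z})\Big]dz .
\end{aligned}
$$

Both brackets are nonnegative, since $\min$ is superadditive.

Now take $u=(w_y\Pr\{\mathsf x_S=\xi,\mathsf y=y\})_{y\in T}$ and sum over $\xi$. By conditional independence, $J(S)=H(\mathsf y|\mathsf x_S)$ satisfies

$$J(S)-J(S+e)\ge J(S+e')-J(S+e'+e).$$

Adding the elements of $S'\setminus S$ one at a time gives Definition 1 with $\gamma=1$. These inequalities are preserved by nonnegative combinations. ■

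## 4. Bounds on the Log-Product Entropy in Terms of the Minimum Risk

We now place one log-product entropy on each critical set. The bounds in this section hold for every task.

### 4.1 Arbitrary Cost Matrices

We first claim that

$$c_{\min}\max_{T\in\mathcal T}\min(u_T)\;\le\;\rho(u)\;\le\;c_{\max}\sum_{T\in\mathcal T}\min(u_T).\tag{5}$$

The left inequality holds because every decision costs at least $c_{\min}$ on some class of $T$.

For the right inequality, scan the classes in decreasing order of $u_y$. Keep a class whenever the kept set remains compatible. A rejected class $j$ belongs to a critical set $T_j$ whose other members were kept earlier. Thus $j$ is the last member of $T_j$ in the scan. It follows that the sets $T_j$ are distinct and that $\min(u_{T_j})=u_j$. A decision that is free on all kept classes pays at most $c_{\max}u_j$ for each rejected $j$, which proves (5).

Define

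$$h_c(u):=c_{\max}\sum_{T\in\mathcal T}G_{|T|}(u_T).$$

By (3) and (5), $h_c\ge\rho$. For the other direction, put $\phi_j(t)=G_j(t,1,\dots,1)$, which is concave and nondecreasing on $[0,\infty)$. A posterior vector $\eta$ has entries at most $1$, so by (5)

$$G_{|T|}(\eta_T)\le\phi_{|T|}(\min(\eta_T))\le\phi_{|T|}(\rho(\eta)/c_{\min}).$$

Averaging over the feature with Jensen's inequality, and using (4) and Theorem 4, we obtain the following.

**Theorem 5 (bounds for any cost matrix)** *The entropy $h_c$ has diminishing returns, and for every task*

$$R\;\le\;H(\mathsf y|\mathsf x)\;\le\;c_{\max}\sum_{T\in\mathcal T}\phi_{|T|}(R/c_{\min}).$$

*For a fixed cost matrix the right side is $O(R\log^{d-1}(1/R))$ as $R\to0$.*

### 4.2 Weighted Top-$k$ Error

Here $d=k+1$, and we can avoid losing constant factors. Put

$$g(b):=\sum_{|T|=d}G_d(b_T),\qquad h_w(u):=g(w\circ u),\qquad W:=\sum_y\pi_yw_y .$$

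The risk $\rho(u)$ is the sum of the $m-k$ smallest entries of $w\circ u$. Apply (3) to the $m-k$ sets that consist of the $k$ largest entries and one other entry. This gives $h_w\ge\rho$.

For the upper bound, sort each vector $w\circ u_x$ in decreasing order, and let $b$ be the sum of the sorted vectors. Since $g$ is symmetric and superadditive, $H(\mathsf y|\mathsf x)\le g(b)$. The first $k$ entries of $b$ sum to $W-R$, and the others sum to $R$. By concavity and symmetry, averaging within these two blocks cannot decrease $g$. Hence

$$H(\mathsf y|\mathsf x)\le g\Big(\underbrace{\tfrac{W-R}{k},\dots,\tfrac{W-R}{k}}_{k},\ \underbrace{\tfrac{R}{m-k},\dots,\tfrac{R}{m-k}}_{m-k}\Big).\tag{6}$$

Let $\Phi_w(R)$ be the right side with $W-R$ increased to $W$. This is a nondecreasing function of $R$.

For small $\varepsilon$ put $v=\log\frac{(m-k)W}{k\varepsilon}$. Every set $T$ contains some number $j\ge1$ of the small entries. By (3), its contribution to $\Phi_w(\varepsilon)$ is $\varepsilon$ times a polynomial of degree $d-j$ in $v$. The $m-k$ sets with $j=1$ together contribute $\varepsilon P_d(v)$. We have proved:

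**Theorem 6 (bounds for weighted top-$k$ error)** *The entropy $h_w$ has diminishing returns, and $R\le H(\mathsf y|\mathsf x)\le\Phi_w(R)$ for every task with prior $\pi$. For fixed $m,k,w,\pi$, as $\varepsilon\to0$,*

$$\Phi_w(\varepsilon)=\frac{\varepsilon\log^k(1/\varepsilon)}{(k+1)!}+O\big(\varepsilon\log^{k-1}(1/\varepsilon)\big).$$

## 5. A Lower Bound for Every Criterion with Diminishing Returns

The lower bound uses tests that sometimes confirm a class and never give a false positive.

**Scheme 7 (a pool of one-sided tests)** Relabel the classes so that $T=\{1,\dots,d\}$ is critical. For weighted top-$k$ error use its weights $w$, and for other cost matrices put $w_y=1$. Fix $0<\lambda\le\min_{y\in T}\pi_yw_y$. Given $q\in(0,1)$ and an integer $N$, take the following conditionally independent features.

1. A feature $\mathsf x_0$ returns a blank with probability $\lambda/(\pi_yw_y)$ when the class is $y\in T$. In all other cases it reveals the class.
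2. For each $i\in T$ there is a group of $N$ binary tests. A test in group $i$ is positive with probability $1-q$ on class $i$, and is never positive on another class.

Suppose that $S$ contains $n_i$ tests from group $i$, and write $n(S)=\max_in_i$. Every outcome of $(\mathsf x_0,\mathsf x_S)$ identifies the class, except a blank with all tests negative. That outcome has the vector

$$u_i=\lambda q^{n_i}/w_i\quad(i\in T),\qquad u_y=0\quad(y\notin T).\tag{7}$$

So $R(S+0)=\rho(u)$, and $H(\mathsf y|\mathsf x_0,\mathsf x_S)=h(u)$ for every entropy $h$. Since $T$ is incompatible and its proper subsets are compatible,

$$\alpha\,q^{n(S)}\le R(S+0)\le\beta\,q^{n(S)} .\tag{8}$$

Here $\alpha=\beta=\lambda$ for weighted top-$k$ error. For other cost matrices, $\alpha=\lambda c_{\min}$ and $\beta=\lambda c_{\max}$.

If several groups are used equally, discarding one of them leaves $n(S)$ unchanged. Diminishing returns nevertheless force $J$ to rise, by roughly a logarithmic factor. This can be repeated $d-1$ times.

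To make this precise, let $J$ be a function on sets of tests. Let $F_j(n)$ be its average over the sets that contain exactly $n$ tests from each of $j$ groups and no other tests.

**Lemma 8** *If $J$ has $\gamma$-diminishing returns, then for $2\le j\le d$ and $1\le n<N$,*

$$F_{j-1}(n)\;\ge\;F_j(n)+\frac{\gamma n}{j}\,\big[F_j(n)-F_j(n+1)\big].\tag{9}$$

**Proof** Order the groups, and the tests within each group, uniformly at random. Let $B_i$ consist of the first $n$ tests of the $i$th group, and let $e_i$ be the next test in that group. Put $S=B_1\cup\dots\cup B_j$, and write $\Delta(e|A)=J(A)-J(A+e)$. Then

$$F_j(n)-F_j(n+1)=\sum_{i=1}^j\mathbb E\,\Delta\big(e_i\,\big|\,S\cup\{e_1,\dots,e_{i-1}\}\big).$$

Fix an index $i$ whose term is at least $1/j$ of this sum. For $0\le l\le n$, let $S_l$ consist of $S\setminus B_i$ and the first $l$ tests of $B_i$.

For $l<n$, exchanging positions $l+1$ and $n+1$ in the $i$th group preserves both $S_l$ and the distribution of the ordering. Together with Definition 1, this gives

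$$\mathbb E\,[J(S_l)-J(S_{l+1})]=\mathbb E\,\Delta(e_i|S_l)\ge\frac{\gamma}{j}\,[F_j(n)-F_j(n+1)].$$

Sum over $l=0,\dots,n-1$, and note that $\mathbb EJ(S_0)=F_{j-1}(n)$ and $\mathbb EJ(S_n)=F_j(n)$. ■

The bracket in (9) may be small at a particular $n$. We therefore average over $n$, with weights for which summation by parts reproduces the same average.

**Lemma 9** *Let $K:[0,\infty)\to[0,\infty)$ be continuous and of at most polynomial growth. Suppose that for every $q\in(0,1)$ and every $N$ there is a function $J$ on sets of tests, with $\gamma$-diminishing returns, such that*

- *$J(S)\ge q^{n(S)}$ for all $S$;*
- *$J(S)\le q^{n(S)}K\big(n(S)\log\frac1q\big)$ for all $S$ contained in one group.*

*Let $\Gamma_r$ be a sum of $r$ independent standard exponential variables. Then for every integer $r\ge1$,*

$$\mathbb E\,K(\Gamma_r)\;\ge\;\prod_{j=2}^d\Big(1+\frac{\gamma r}{j}\Big).\tag{10}$$

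**Proof** Fix $q$ and put $\tau=\log(1/q)$. Since $J$ is nonincreasing,

$$q^n\le F_j(n)\le F_1(n)\le q^nK(n\tau).$$

These bounds do not depend on $N$. Letting $N\to\infty$ along a diagonal subsequence, we obtain sequences $F_j(n)$ that satisfy them and (9) for all $n\ge1$.

Put $M_j=\sum_{n\ge1}\binom{n-1}{r-1}F_j(n)$. This series and those below converge absolutely. Since $n\binom{n-1}{r-1}=r\binom nr$, summation by parts gives

$$\sum_{n\ge1}n\binom{n-1}{r-1}[F_j(n)-F_j(n+1)]=r\sum_{n\ge1}\Big[\binom nr-\binom{n-1}r\Big]F_j(n)=rM_j .$$

Thus (9) implies $M_{j-1}\ge(1+\gamma r/j)M_j$. Also

$$M_d\ge\sum_{n\ge1}\binom{n-1}{r-1}q^n=\Big(\frac q{1-q}\Big)^r.$$

Combining these inequalities with the upper bound on $F_1$ yields

$$\sum_{n\ge r}\binom{n-1}{r-1}(1-q)^rq^{n-r}K(n\tau)\;\ge\;\prod_{j=2}^d\Big(1+\frac{\gamma r}j\Big).$$

The left side is $\mathbb EK(\tau\nu)$, where $\nu$ is a sum of $r$ independent geometric variables. We may take $\nu=\sum_{i\le r}\lceil E_i/\tau\rceil$ with independent standard exponential $E_i$. Then $\Gamma_r\le\tau\nu\le\Gamma_r+r\tau$ for $\Gamma_r=\sum_iE_i$. Let $\tau\to0$ and use dominated convergence. ■

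Now let $L$ be any loss that satisfies (8) in place of $R$, with $\alpha,\beta>0$ independent of $q$ and $N$. Let $\Phi$ be $\gamma$-attainable, and let $\kappa'$ be a finite number greater than $\kappa(\Phi)$. Because $\Phi$ is nondecreasing, there is a constant $B\ge0$ with

$$\Phi(\beta e^{-v})\le\beta e^{-v}(\kappa'v^{d-1}+B)\qquad\text{for all }v\ge0 .$$

Take the function $J$ that Definition 2 provides for the pool of Scheme 7. Then $S\mapsto J(S+0)/\alpha$ satisfies the hypotheses of Lemma 9 with $K(v)=\frac\beta\alpha(\kappa'v^{d-1}+B)$.

We have $\mathbb E\Gamma_r^{d-1}=r(r+1)\cdots(r+d-2)$. Divide (10) by $r^{d-1}$, let $r\to\infty$, and then let $\kappa'\downarrow\kappa(\Phi)$. The result is

$$\kappa(\Phi)\ge\frac\alpha\beta\cdot\frac{\gamma^{d-1}}{d!},\tag{11}$$

which also holds trivially if $\kappa(\Phi)=\infty$. With Theorems 5 and 6, this proves the main theorem.

**Theorem 10 (the optimal Fano-type bound)** *Fix a prior with positive entries and a cost matrix as in Section 2.1, with Helly number $d$.*

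*(a) A bound of order $\varepsilon\log^{d-1}(1/\varepsilon)$ is attainable, by a single conditional entropy for all pools. Every $\gamma$-attainable bound satisfies*

$$\limsup_{\varepsilon\to0}\frac{\Phi(\varepsilon)}{\varepsilon\log^{d-1}(1/\varepsilon)}\;\ge\;\frac{c_{\min}}{c_{\max}}\cdot\frac{\gamma^{d-1}}{d!}.$$

*(b) For weighted top-$k$ error,*

$$\min_{\Phi\ \text{attainable}}\ \limsup_{\varepsilon\to0}\frac{\Phi(\varepsilon)}{\varepsilon\log^{k}(1/\varepsilon)}=\frac1{(k+1)!},$$

*and the entropy $h_w$ achieves the minimum.*

The constant in (b) does not depend on the number of classes, the prior or the weights. It is $1/2$ for the error rate, the balanced error rate and two-class cost-sensitive risk. Shannon's constant in (1) is about $0.721$. Part (a) also shows that relaxing diminishing returns by a fixed factor $\gamma$ cannot lower the exponent.

## 6. The Optimal Bound for the F-Score

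The maximum F-score is not an expected cost. The lower bound still applies, because it did not require the loss or the criterion to be an expectation.

Take two classes, with class $1$ positive. Let $L(S)$ be one minus the maximum F-score of $\mathsf x_S$, and let $R(S)$ be the Bayes error rate, so that $d=2$.

A classifier with error rate $E$ and true positive proportion $\mathrm{TP}$ has F-score loss $E/(2\,\mathrm{TP}+E)$, and $\pi_1-E\le\mathrm{TP}\le\pi_1$. Also $R\le\pi_1$. Therefore

$$\frac{R}{2\pi_1+R}\le L\le\frac{R}{2\pi_1-R}.\tag{12}$$

On the pool of Scheme 7, $L$ thus satisfies (8) with $\alpha=\lambda/(2\pi_1+\lambda)$ and $\beta=\lambda/(2\pi_1-\lambda)$. Letting $\lambda\to0$ in (11) gives $\kappa(\Phi)\ge1/2$ for every attainable $\Phi$.

Conversely, let $\psi(t)=t/(2\pi_1-t)$ on $[0,\pi_1]$, continued by its tangent line for $t>\pi_1$. Put $J(S)=\psi(H(\mathsf y|\mathsf x_S))$, with the entropy $G_2$. As $\psi$ is convex and increasing, $\psi(t+\delta)-\psi(t)$ is nondecreasing in both $t\ge0$ and $\delta\ge0$. So $J$ inherits diminishing returns from $H$.

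The right side of (12) gives $L\le J$. The left side gives $R\le3\pi_1L$, and then $R\le L(2\pi_1+3\pi_1L)$. By Theorem 6 with unit weights,

$$J\le\psi\big(\Phi_w(2\pi_1L+3\pi_1L^2)\big)=\big(\tfrac12+o(1)\big)L\log(1/L)\qquad(L\to0).$$

**Theorem 11 (F-scores close to one)** *For two classes, a fixed prior and the F-score loss, the minimum of $\limsup_{\varepsilon\to0}\Phi(\varepsilon)/(\varepsilon\log(1/\varepsilon))$ over attainable $\Phi$ is $1/2$.*

## 7. Exact Optimality Among Conditional Entropies

For conditional entropies the lower bound determines more than the leading term. Take $m=d$ classes and unweighted top-$(d-1)$ error, so that $\rho(u)=\min(u)$ and $R\le1/d$. As in Zhao et al. (2013), we now consider tasks with all priors. By (4) and (6), the entropy $G_d$ satisfies

$$R\le H(\mathsf y|\mathsf x)\le\Phi_d^*(R),\qquad\Phi_d^*(\varepsilon):=\varepsilon\,P_d\Big(\log\frac{1-\varepsilon}{(d-1)\varepsilon}\Big),\tag{13}$$

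where $\Phi_d^*(0)=0$.

**Theorem 12 (non-asymptotic optimality)** *In this setting, let $h$ be an entropy with diminishing returns such that $R\le H(\mathsf y|\mathsf x)$ for all tasks.*

*(a) If $H(\mathsf y|\mathsf x)\le\Phi_d^*(R)$ for all tasks, then for every $\varepsilon\in(0,1/d]$ some task with $R=\varepsilon$ attains equality. Thus (13) cannot be improved at one risk level without being worsened at another.*

*(b) If $d=2$, then for every $\varepsilon\in(0,1/2]$ some task with $R=\varepsilon$ has*

$$H(\mathsf y|\mathsf x)\ge\Phi_2^*(\varepsilon)=\varepsilon\Big(1+\frac12\log\frac{1-\varepsilon}\varepsilon\Big).$$

**Proof** Let $K(v)$ be $e^v$ times the largest value of $h$ on the $d$ vectors that have one entry $e^{-v}$ and all other entries $1$. Concavity of $h$ makes $K$ continuous on $[0,\infty)$.

Take a prior proportional to a maximizing vector, and a constant feature. This task has

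$$R=\varepsilon=\frac{e^{-v}}{d-1+e^{-v}},\qquad H=\varepsilon K(v),\qquad\Phi_d^*(\varepsilon)=\varepsilon P_d(v).$$

It therefore suffices to compare $K$ with $P_d$. By (7), the function $J(S)=h(q^{n_1},\dots,q^{n_d})$ has diminishing returns. It satisfies the two bounds in Lemma 9, the first because $h(u)\ge\min(u)$.

(a) The hypothesis gives $K\le P_d$. So Lemma 9 applies, and with $r=1$ it gives $\mathbb EK(\Gamma_1)\ge(d+1)/2$. On the other hand, $se^{-s}$ is the density of $\Gamma_2$, so by (4)

$$\mathbb EP_d(\Gamma_1)=\frac{\mathbb E\,\Gamma_3^{\,d-1}}{d!}=\frac{d+1}2 .$$

The continuous function $P_d-K$ is nonnegative, and its mean under a positive density is at most zero. Hence it vanishes.

(b) Here $F_2(n)=q^nh(1,1)$ with $h(1,1)\ge1$. Put $q=e^{-v/n}$ for $v>0$. Then (9) gives

$$K(v)\ge e^vF_1(n)\ge1+\tfrac n2\,(1-e^{-v/n}).$$

Letting $n\to\infty$ yields $K(v)\ge1+v/2=P_2(v)$. The case $v=0$ is $h(1,1)\ge1$. ■

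## 8. Infomax with Diminishing Returns Can Lose a Power of the Logarithm

So far we have scaled each criterion to dominate the risk. For conditional entropies the gap also appears directly in the ranking of features. This needs no scaling, and it occurs at every sufficiently small risk level.

**Theorem 13 (worst-case choice between two features)** *Fix a prior and a cost matrix as in Theorem 10. Put $\theta=1$ for weighted top-$k$ error and $\theta=c_{\min}/c_{\max}$ otherwise. Let $h$ be any entropy with diminishing returns, and let $0<\delta<1$. For every sufficiently small $\varepsilon$ there are features $\mathsf x,\mathsf x'$ with*

$$H(\mathsf y|\mathsf x')\le H(\mathsf y|\mathsf x),\qquad R(\mathsf x)\le\varepsilon,\qquad R(\mathsf x')\ge(1-\delta)\,\frac{\theta}{d!}\,\varepsilon\log^{d-1}\frac1\varepsilon .$$

The proof is in Appendix A. For the entropies of Section 4, the first two conditions imply $R(\mathsf x')\le\Phi(\varepsilon)$, where $\Phi$ is the corresponding upper bound. So the exponent in Theorem 13 is sharp for every cost matrix, and the constant is sharp for weighted top-$k$ error.

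### 8.1 On Some Existing Criteria

The two-class Gini index $2\eta(1-\eta)$ gives a conditional entropy between $R$ and $2R$. By Theorem 10, there is therefore no $\gamma>0$ for which it has $\gamma$-diminishing returns on all pools. The same holds for any criterion within a constant factor of the risk.

The cost-sensitive entropy of Zhao et al. (2013, Equation 54) needs a separate argument. Label the classes $0$ and $1$, let $\eta$ be the probability of class $1$, and let $h_{\rm bin}$ be Shannon's binary entropy. For costs with $c_0^{-1}+c_1^{-1}=2$, their entropy is

$$h(\eta)=\begin{cases}h_{\rm bin}(c_1\eta),&\eta<\eta^*:=1/(2c_1),\\ h_{\rm bin}(c_0(1-\eta)),&\eta\ge\eta^*.\end{cases}$$

**Proposition 14** *If $c_0\ne c_1$, this entropy does not have diminishing returns.*

**Proof** Suppose that it does. For a fixed feature with likelihood vectors $p_x$, consider the gain $D(u)=h(u)-\sum_xh(u\circ p_x)$. Every decomposition $u=u'+u''$ of a prior is produced by some binary feature. Diminishing returns therefore give $D(u)\ge D(u')+D(u'')$, so $D$ is concave.

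Take the feature that equals the class with probability $(1+t)/2$ and the other class otherwise. Under the prior $\eta$, its posterior has mean $\eta$ and variance $4t^2\eta^2(1-\eta)^2+o(t^2)$. For $\eta\in(0,1)\setminus\{\eta^*\}$, Taylor's formula gives

$$D(\eta)/t^2\to-2\eta^2(1-\eta)^2h''(\eta)\qquad(t\to0).$$

The limit satisfies the concavity inequality on this set, so it cannot jump at $\eta^*$. But the one-sided limits of $h''$ at $\eta^*$ are $c_1^2h_{\rm bin}''(\frac12)$ and $c_0^2h_{\rm bin}''(\frac12)$, which differ. ■

For the same costs, Theorems 6 and 10 supply a replacement that has diminishing returns and the best leading constant:

$$h(\eta)=\min\{c_1\eta,\;c_0(1-\eta)\}\,\Big(1+\frac12\Big|\log\frac{c_1\eta}{c_0(1-\eta)}\Big|\Big).$$

## 9. Conclusion and Future Work

We have determined, for a fixed cost matrix and prior and as the risk tends to zero, how far Fano-type bounds can be improved while keeping diminishing returns in naive Bayes models. The unavoidable gap is $\log^{d-1}(1/\varepsilon)$, where $d$ is the Helly number. The log-product entropy attains this order. For weighted top-$k$ error it also attains the best constant, even in competition with set functions designed for the particular pool.

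The lower bounds concern criteria. They do not limit algorithms whose analysis avoids diminishing returns, or lets $\gamma$ shrink with the target risk.

Two questions remain. The first is the exact leading constant for a general cost matrix. The second is the joint dependence on $\varepsilon$ and the number of classes. Our lower-order terms for top-$k$ error grow polynomially with $m$, whereas Fano's inequality pays only $\varepsilon\log m$. For the error rate, Shannon's entropy therefore remains better when $m$ is large and $\varepsilon$ is moderate. We do not know whether a polylogarithmic dependence on $m$ is possible for $k\ge2$.

## Appendix A. Proof of Theorem 13

We use Scheme 7 and the constants in (8), so that $\theta=\alpha/\beta$. For $z\in(0,\infty)^d$, let $f(z)$ be the value of $h$ on the vector with entries $z_i/w_i$ on $T$ and $0$ elsewhere.

### A.1 A Pointwise Growth Bound

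Assume for now that $f(1,\dots,1)>0$, and scale $h$ so that this value is $1$. For $v\ge0$, let $g_j(v)$ be the average of $f$ over the vectors with $j$ entries $1$ and $d-j$ entries $e^v$. Since $f$ is concave and nondecreasing, each $g_j$ is locally Lipschitz and nondecreasing, and $1=g_d\le g_j\le g_1$. We claim that

$$\liminf_{\Lambda\to\infty}\frac{g_1(\Lambda)}{\Lambda^{d-1}}\ge\frac1{d!}.\tag{14}$$

By (7), $J(S)=f(q^{n_1},\dots,q^{n_d})$ has diminishing returns. By homogeneity, its averages are $F_j(n)=q^ng_j(n\log(1/q))$. Put $q=e^{-v/n}$ in (9) and let $n\to\infty$. At every $v>0$ where $g_j$ is differentiable, we get

$$g_{j-1}(v)\ge g_j(v)+\frac vj\,\big[g_j(v)-g_j'(v)\big].\tag{15}$$

To prove (14) it suffices to consider large $\Lambda$ with $g_1(\Lambda)\le\Lambda^d$. Then $\log g_j$ increases by at most $d\log\Lambda$ on $[0,\Lambda]$. Put $\zeta=d\log\Lambda/\sqrt\Lambda$. Every subinterval of length $\sqrt\Lambda$ contains a point of differentiability where $g_j'\le\zeta g_j$.

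For $j=2,\dots,d$, choose such a point

$$v_j\in\big[\Lambda-(j-1)\sqrt\Lambda,\ \Lambda-(j-2)\sqrt\Lambda\big],$$

and put $v_1=\Lambda$. Monotonicity and (15) give

$$g_{j-1}(v_{j-1})\ge g_{j-1}(v_j)\ge(1-\zeta)\,\frac{v_j}{j}\,g_j(v_j).$$

Multiplying these inequalities yields $g_1(\Lambda)\ge[(1-\zeta)(\Lambda-d\sqrt\Lambda)]^{d-1}/d!$, which proves (14).

### A.2 The Two Features

Put $q=\varepsilon/\beta$. Let $\mathsf x$ consist of $\mathsf x_0$ and one test from group $i$. By (8), $R(\mathsf x)\le\varepsilon$. By (7), the average of $H(\mathsf y|\mathsf x)$ over $i$ is $\lambda q\,g_1(\log(1/q))$. Choose an $i$ that attains at least this average.

Let $\mathsf x'$ be defined like $\mathsf x_0$, with $\lambda$ replaced by

$$\lambda'=(1-\delta)\,\lambda q\,\frac{\log^{d-1}(1/\varepsilon)}{d!}.$$

For small $\varepsilon$ we have $\lambda'\le\lambda$, so this feature exists. Its risk is at least $\alpha\lambda'/\lambda$, which is the value claimed in the theorem. Its conditional entropy is $\lambda'$, and by (14) this is less than $H(\mathsf y|\mathsf x)$ for all sufficiently small $\varepsilon$.

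Finally, if $f(1,\dots,1)=0$, the same two features work with any $i$, because then $H(\mathsf y|\mathsf x')=0$. ■
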